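# Observability of Boolean Control Networks: A Polynomial-Time Condition that Is Nearly Optimal for Random Kauffman Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weiss and Margaliot gave a graph-theoretic sufficient condition for observability of a Boolean control network (BCN). We replace it by a strictly weaker condition, stated in terms of subspaces over the binary field. When the update functions are given by truth tables, the new condition can be checked in polynomial time and yields a polynomial-time observer. It is also necessary once an explicitly defined exceptional set of nodes is measured. In Kauffman's random networks, with any fixed in-degree and bias, this set has bounded expected size. For these networks we obtain a polynomial-time algorithm that exceeds the true minimal number of sensors by $O(1)$ in expectation. The earlier condition exceeds it by $\Omega(n)$ on $n$ nodes, already without inputs, whenever the in-degree is at least two and the bias lies in $(0,1)$. For randomly wired networks with an arbitrary distribution of two-argument functions, the expected excess of our algorithm is $O(n/\log n)$.

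## I. Introduction

A Boolean network (BN) consists of binary state-variables (SVs) that are updated synchronously by Boolean functions. Kauffman [1] proposed randomly generated BNs as a model of gene regulation. Adding Boolean inputs gives a Boolean control network (BCN).

A BCN is observable if its inputs and outputs determine its initial state [2], [3]. The *minimal observability problem* asks for a smallest set of SVs whose measurement achieves this. Exact criteria are known [3], but they work on the set of all $2^n$ states, and deciding observability is NP-hard [4]. For large networks one therefore looks for sufficient conditions that are easy to check and waste few sensors.

Weiss and Margaliot showed that two properties of the dependency graph, denoted $P_1$ and $P_2$, characterize observability of conjunctive BNs [5]. They then proved that these properties are sufficient for every BCN [6, Thm. 1], and derived an observer and an output selection algorithm. For general BCNs, no bound was given on the distance of this algorithm from the optimum.

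For BNs, a test that sees only the dependency graph cannot do better, as it must be valid for the conjunctive network on that graph. Zhu et al. [7] developed this point of view into a theory of strong structural observability, and pinning control has been used to enforce the graph condition [8]. Zhang [9] gave sufficient conditions for networks that admit a suitable partition into small blocks. Sun, Ching and Akutsu [10] bounded the best-case and worst-case number of sensors in several classes of BNs. Networks of XOR gates can be treated by linear algebra (see [11] for controllability). We are not aware of a polynomial-time method that is known to approach the true optimum on Kauffman's networks.

Here we use the update functions as well as the graph. Our results are as follows.

1. We give a polynomial-time sufficient condition and an observer (Thm. 1). The condition is implied by $P_1$ and $P_2$, and it may need one sensor where these need $n$.
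2. The condition is the weakest one that is insensitive to the nonlinear parts of the update functions and to the number of bits per node (Thm. 2). For a given BCN, it is equivalent to observability for every output set that contains a certain exceptional set (Thm. 3).
3. We give an output selection algorithm that also returns a lower bound on the optimum (Thm. 4). The expected gap between the two is $O(1)$ for Kauffman networks, and $O(n/\log n)$ for randomly wired networks with any distribution of two-argument functions (Thm. 5).

For example, the unbiased Kauffman network with in-degree two needs about $0.661n$ sensors, whereas $P_1$ requires about $0.779n$. The price is that our running times are polynomial, while those in [6] are linear.

Several of our tools have precedents. The subspace iteration is modeled on geometric control theory [12]. The division into two properties parallels the two rank conditions of strong structural controllability [13], [14]. Recovering one unknown argument at a time is the idea behind triangular observability forms [15], and it was recently used for networks with injective activations [16]. Splitting off the linear part of a Boolean function is standard in cryptography [17], and matchings are standard for linear networks [18]. The averaging over a permutation in the proof of Thm. 5 is akin to the uniform interleaver argument of coding theory [19].

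Section II fixes the notation, and Section III contains the results and their proofs.

## II. Preliminaries

### A. Boolean Control Networks

Let $\mathbb F:=\{0,1\}$ be the binary field, so that addition is XOR and multiplication is AND. Write $[i,j]:=\{i,\dots,j\}$. We consider BCNs
$$
\begin{aligned}
X_j(k+1)&=f_j(X(k),U(k)), && j\in[1,n],\\
Y_i(k)&=X_i(k), && i\in I,
\end{aligned}\tag{1}
$$
with $X(k)\in\mathbb F^n$ and $U(k)\in\mathbb F^p$, $p\ge0$. We identify an SV with its index. The SVs in $I$ are *measured*, and $m:=|I|$.

An *argument* of a function is a variable on which it really depends. It is a *parity argument* if flipping it always flips the value of the function. A function with exactly one argument is a *literal*. In complexity statements, each $f_j$ is given by its truth table over its arguments.

### B. Observability

We use the same notion as [3], [6].

**Definition 1.** The BCN (1) is *observable on* $[0,h]$ if, for every input sequence, distinct initial states produce distinct sequences $Y(0),\dots,Y(h)$. It is *observable* if this holds for some $h$.

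Enlarging $I$ preserves observability.

### C. Linear Skeletons

A *skeleton* of (1) consists of row vectors $a_j$ and matrices $B_j$ over $\mathbb F$ such that
$$
f_j(x,u)=a_jx+g_j(B_jx,u),\qquad j\in[1,n],\tag{2}
$$
for some functions $g_j$. Let $A$ be the matrix with rows $a_j$.

In the *parity skeleton*, $a_j$ is the indicator vector of the SVs that are parity arguments of $f_j$. The matrix $B_j$ selects the remaining SVs that are arguments of $f_j$, and $B_j=0$ if there are none. This skeleton can be read off the truth tables in polynomial time. Other choices are allowed. For example, the majority function equals $x_1+(x_1+x_2)(x_1+x_3)$.

For a subspace $V\subseteq\mathbb F^n$, let $\operatorname{supp}V$ be the set of coordinates that do not vanish identically on $V$, and let
$$
J(V):=\{j: B_jV=\{0\}\}.
$$
Let $A_V$ and $E_V$ consist of the rows indexed by $J(V)$ of $A$ and of the identity matrix, respectively. By (2),
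$$
x+\hat x\in V\ \Longrightarrow\ E_V\big(f(x,u)+f(\hat x,u)\big)=A_V(x+\hat x).\tag{3}
$$
Finally, let $W_I:=\{v\in\mathbb F^n: v_i=0\text{ for all }i\in I\}$.

### D. Dependency Graph and Incidence Graph

The *dependency graph* has an arc to $X_j$ from each argument of $f_j$. The two properties used in [6] are the following.

- $P_1$: every unmeasured SV is the only in-neighbor of some other node.
- $P_2$: every cycle of unmeasured SVs contains a node that is the only in-neighbor of a node outside the cycle.

The *incidence graph* $\Gamma$ is undirected and bipartite. One side consists of the $n+p$ *variables* (SVs and inputs), and the other of the $n$ *gates* $f_1,\dots,f_n$. Each gate is joined to its arguments. A *parity edge* joins a gate to an SV that is one of its parity arguments.

## III. Main Results

### A. Sufficient Condition for Observability

Fix a skeleton of (1).

**Definition 2.** The BCN has *Property* $Q_1$ if no nonzero subspace $V\subseteq W_I$ satisfies $A_VV=\{0\}$.

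This will ensure that an unmeasured difference between two states cannot be erased.

**Definition 3.** The BCN has *Property* $Q_2$ if no nonzero subspace $V\subseteq W_I$ satisfies $A_VV=E_VV$.

This will ensure that such a difference cannot circulate forever.

**Theorem 1.** *A BCN that has Properties $Q_1$ and $Q_2$ for some skeleton is observable on $[0,n-m]$.*

Before the proof, we relate the new properties to the old ones and show how to test them. Call a subspace that violates $Q_1$ or $Q_2$ an *obstruction*. Every obstruction $V$ satisfies $A_VV\subseteq E_VV$, so
$$
j\in J(V)\ \text{ and }\ a_jV\ne\{0\}\ \Longrightarrow\ j\in\operatorname{supp}V.\tag{4}
$$

**Proposition 1.** *Properties $P_1$ and $P_2$ together imply $Q_1$ and $Q_2$ for the parity skeleton.*

*Proof.* Suppose that $V$ is an obstruction, and let $S:=\operatorname{supp}V$. All SVs in $S$ are unmeasured. If $i\in S$ is the only in-neighbor of $j$, then $B_j=0$ and $a_jv=v_i$, so $j\in S$ by (4).

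Using $P_1$, choose such a node $j=\tau(i)$ for every $i\in S$. The map $\tau$ is injective, so it permutes $S$. Apply $P_2$ to a cycle of $\tau$. This gives $i$ on the cycle and $j$ off the cycle such that $i$ is the only in-neighbor of $j$. Then $j\in S$, so $j=\tau(i')$ for some $i'$. Necessarily $i'=i$, and thus $j$ is on the cycle, a contradiction. $\square$

To test the properties, define three operators on subspaces:
$$
\begin{aligned}
\Phi_0(V)&:=\{v\in V: A_Vv=0\},\\
\Phi_+(V)&:=\{v\in V: A_Vv\in E_VV\},\\
\Phi_-(V)&:=\{v\in V: E_Vv\in A_VV\}.
\end{aligned}
$$

> **Algorithm 1:** Test Properties $Q_1$ and $Q_2$
>
> **Input:** A skeleton and a set $I$.
>
> 1. Set $V\gets W_I$. While $\Phi_0(V)\ne V$, set $V\gets\Phi_0(V)$.
> 2. Set $V\gets W_I$. While $\Phi(V)\ne V$ for some $\Phi\in\{\Phi_+,\Phi_-\}$, set $V\gets\Phi(V)$.
> 3. Accept if both loops ended with $V=\{0\}$.

**Proposition 2.** *Each loop has at most $n-m$ iterations, and Algorithm 1 runs in time polynomial in the size of the skeleton. It accepts if and only if $Q_1$ and $Q_2$ hold.*

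*Proof.* Each iteration is carried out by Gaussian elimination and lowers $\dim V$, which is initially $n-m$.

A nonzero $V\subseteq W_I$ violates $Q_1$ exactly when $\Phi_0$ fixes it. It violates $Q_2$ exactly when both $\Phi_+$ and $\Phi_-$ fix it. Hence a loop that ends with $V\neq\{0\}$ has found an obstruction.

Conversely, $V'\subseteq V$ implies $J(V')\supseteq J(V)$, and therefore $\Phi(V')\subseteq\Phi(V)$ for each of the three operators. So an obstruction $V'$ remains inside $V$ throughout the corresponding loop. $\square$

*Proof of Thm. 1.* Let $h:=n-m$. We compute $X(0)$ from $U(0),\dots,U(h-1)$ and $Y(0),\dots,Y(h)$. We maintain estimates $\hat x(k)$, with unknown errors $\varepsilon(k):=X(k)+\hat x(k)$. The *initial estimate* at time $k$ equals $Y(k)$ on $I$ and zero elsewhere, so its error lies in $W_I$.

*Pass 1.* We follow the second loop of Algorithm 1 and maintain this invariant: after $t$ iterations there is an interval $[k_0,k_1]\subseteq[0,h]$, with $k_1-k_0=h-t$, on which all errors lie in the current subspace $V$. The initial estimates give the case $t=0$.

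Consider the next iteration. For $k\in[k_0,k_1-1]$, Eq. (3) yields
$$
A_V\varepsilon(k)+E_V\varepsilon(k+1)=E_V\big(f(\hat x(k),U(k))+\hat x(k+1)\big).
$$
The right-hand side is known. Find $v_k,w_k\in V$ such that $A_Vv_k+E_Vw_k$ equals it. A solution exists, since the true errors are one. Adding the two equations gives
$$
A_V(\varepsilon(k)+v_k)=E_V(\varepsilon(k+1)+w_k).
$$
Hence $\varepsilon(k)+v_k\in\Phi_+(V)$ and $\varepsilon(k+1)+w_k\in\Phi_-(V)$.

After solving all these systems, update the estimates. If the iteration uses $\Phi_+$, add $v_k$ to $\hat x(k)$ for each $k$ and discard time $k_1$. If it uses $\Phi_-$, add $w_k$ to $\hat x(k+1)$ for each $k$ and discard time $k_0$. The invariant is preserved.

The loop reaches $\{0\}$ within $h$ iterations, so the final interval is nonempty. Thus $X(k)$ is known for some $k\in[0,h]$.

*Pass 2.* Suppose that $X(k+1)$ is known. Start from the initial estimate at time $k$ and follow the first loop. If $\varepsilon(k)\in V$, then
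$$
A_V\varepsilon(k)=E_V\big(X(k+1)+f(\hat x(k),U(k))\big)
$$
is known. Find $v\in V$ with $A_Vv=A_V\varepsilon(k)$ and add it to $\hat x(k)$. The new error lies in $\Phi_0(V)$. The loop ends with $\{0\}$, so we obtain $X(k)$. Repeating this step gives $X(0)$. $\square$

The horizon $n-m$ cannot be shortened in general, as a shift register with one measured cell shows.

### B. Observer Design

The proof of Thm. 1 is constructive.

**Corollary 1.** *If $Q_1$ and $Q_2$ hold, then Algorithm 1 followed by Passes 1 and 2 is an observer that returns $X(0)$ for every input sequence.*

The next two examples use the parity skeleton. Neither contains a literal, so $P_1$ holds only if every SV is measured.

**Example 1.** Let $n\ge2$, $I=\{1\}$, $f_j=x_{j+1}+x_ju$ for $j<n$, and $f_n=x_1x_n$. Suppose that $V$ is an obstruction, and let $i\geq2$ be the least element of its support. Then (4) with $j=i-1$ gives a contradiction. Thus one sensor suffices.

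**Example 2.** Let $I=\{1,2\}$ and
$$
f_1=x_3+x_2x_4,\quad f_2=x_1u,\quad f_3=x_4+x_1x_2,\quad f_4=x_2u.
$$
Writing $e_i$ for the unit vectors, $W_I=\operatorname{span}(e_3,e_4)$ and $J(W_I)=\{2,3,4\}$. Tracing back from the outputs makes no progress, as $\Phi_+(W_I)=W_I$. However, $\Phi_-(W_I)=\Phi_0(W_I)=\operatorname{span}(e_3)$, and both $\Phi_+$ and $\Phi_0$ map this line to $\{0\}$. The initial state is given by
$$
\begin{aligned}
X_4(0)&=Y_1(2)+Y_2(1)Y_2(0)U(0)+Y_1(0)Y_2(0),\\
X_3(0)&=Y_1(1)+Y_2(0)X_4(0).
\end{aligned}
$$

*Complexity Analysis of the Observer.* Each pass evaluates $f$ at most $(n-m)^2$ times. It solves the same number of linear systems, each with at most $n$ equations and $2n$ unknowns. The running time is therefore polynomial.

### C. Necessity of the Condition

If all $B_j=0$, then an obstruction is an $A$-invariant subspace of $W_I$. Thus $Q_1$ and $Q_2$ are necessary for affine BCNs. By [5] and Prop. 1, they are also necessary for conjunctive BNs. We now give two converses that apply to arbitrary update functions.

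**Definition 4.** An *$r$-bit lift* of a skeleton is a system with state $X(k)\in\mathbb F^{n\times r}$, whose rows evolve by
$$
X_j(k+1)=a_jX(k)+g_j(B_jX(k),U(k)).
$$
The $\mathbb F^r$-valued functions $g_j$ and the number of inputs are arbitrary. The rows in $I$ are measured.

The $1$-bit lifts are the BCNs with the given skeleton.

**Theorem 2.** *For a skeleton and a set $I$, the following are equivalent:*

*(a) $Q_1$ and $Q_2$ hold;*

*(b) every $r$-bit lift, for every $r$, is observable;*

*(c) every $n$-bit lift is observable.*

*If each $a_j$ and each row of each $B_j$ has at most one nonzero entry, then $1$-bit lifts suffice in (c).*

*Proof.* The proof of Thm. 1 gives (a)⇒(b). One reads "the error lies in $V$" as "all its columns lie in $V$", and solves the linear systems column by column. Clearly (b)⇒(c).

Let $V$ be an obstruction and let $r\ge\dim V$. Give node $j$ its own input $U_j\in\mathbb F^r$. Set $g_j(z,U):=U_j$ for $z\neq0$, and $g_j(0,U):=0$. The zero state is then fixed under every input. From a state $X$ with column space $V$, the inputs can set all rows outside $J(V)$ freely. So any $X'$ with $E_VX'=A_VX$ can be reached in one step.

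Take $X(0)$ with column space $V$. If $A_VV=\{0\}$, steer it to $X(1)=0$. If $A_VV=E_VV$, then $A_V$ and $E_V$ are linear maps on $V$ with the same image. Hence there is an automorphism $M$ of $V$ with $E_VM=A_V$ on $V$, and we steer along $X(k)=M^kX(0)$. In both cases the output is identically zero, so the lift is not observable. This proves (c)⇒(a).

Under the additional assumption, let $\delta$ be the indicator vector of $\operatorname{supp}V$. A linear form with at most one nonzero entry vanishes on $V$ exactly when it vanishes at $\delta$. So $J(\operatorname{span}\delta)=J(V)$. Moreover, $A_VV=\{0\}$ gives $A_V\delta=0$, and $A_VV=E_VV$ gives $A_V\delta=E_V\delta$. Thus $\operatorname{span}\delta$ is an obstruction, and we may take $r=1$. $\square$

For general skeletons, deciding whether all $1$-bit lifts are observable is coNP-hard. To see this, take a 3-CNF formula. Introduce unmeasured SVs $w$ and $z,\bar z$ for each variable $z$, all with update function $0$. Add measured SVs with update functions of the following forms:

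- $z+\bar z+w$ for each variable;
- $\ell+g(w,u)$ for each literal $\ell$;
- $w+g(\ell_1,\ell_2,\ell_3,u)$ for each clause.

A lift is unobservable exactly when two states with difference $0\ne\delta\in W_I$ have the same successor under some input. The second form forces $\delta_w=1$, and the other two make $\delta$ a satisfying assignment. Conversely, given such a $\delta$, take $g=\delta_\ell w$ in the second form and $g=\mathrm{OR}$ in the third. Then both $0$ and $\delta$ are mapped to $0$.

The second converse concerns the given BCN itself. From here on, $A$ is the matrix of the parity skeleton.

**Definition 5.** A *cluster* is a connected component, containing an SV, of the graph obtained from $\Gamma$ by keeping only the parity edges. Let $S$ be its set of SVs. Its *closure* consists of $S$, the gates adjacent to $S$ in $\Gamma$, and all edges and neighbors of these gates. The cluster is *clean* if its closure is a tree.

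Columns of $A$ that belong to different clusters have disjoint supports.

**Definition 6.** A *recovery cycle* consists of distinct SVs $i_1,\dots,i_\ell$ and distinct gates $f_{j_1},\dots,f_{j_\ell}$, with $\ell\ge1$ and $i_{\ell+1}:=i_1$, such that for every $t$:

1. $i_t$ is a parity argument of $f_{j_t}$; and
2. either $i_{t+1}=j_t$, or $i_{t+1}$ is an argument of $f_{j_t}$ other than $i_t$.

In other words, reading $i_t$ from the gate $f_{j_t}$ requires knowing $i_{t+1}$. The *exceptional set* $Z$ consists of all SVs that lie on a recovery cycle or in a cluster that is not clean. It does not depend on $I$.

**Theorem 3.** *For every BCN and every $I\supseteq Z$, the following are equivalent:*

*(a) the BCN is observable;*

*(b) the columns of $A$ outside $I$ are linearly independent;*

*(c) $Q_1$ and $Q_2$ hold for the parity skeleton.*

In particular, whenever $I$ makes the BCN observable, Algorithm 1 accepts $I\cup Z$. The proof uses two auxiliary results.

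**Proposition 3.** *If the BCN is observable and $S$ is the set of SVs of a clean cluster, then the columns of $A$ in $S\setminus I$ are linearly independent.*

*Proof.* Otherwise there is $\delta\ne0$, supported in $S\setminus I$, with $A\delta=0$. We find $x$ and $u$ with $f(x+\delta,u)=f(x,u)$. Only gates adjacent to $S$ need to be considered.

Let $f_j$ belong to the cluster. All its edges to $S$ are parity edges, since another edge would close a cycle. So adding $\delta$ changes $f_j$ by $a_j\delta=0$, for all $x$ and $u$.

Let $f_j$ be adjacent to $S$ but outside the cluster. As the closure is a tree, $f_j$ has exactly one argument $i$ in $S$. This is not a parity argument, so some assignment of the other arguments makes $f_j$ independent of $x_i$. No two such gates share any of these other arguments, again because the closure is a tree. We can therefore make all these assignments at once.

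The states $x$ and $x+\delta$ now have the same output, and the same successor under $u$. This contradicts observability. $\square$

Now let $H$ index linearly independent columns of $A$. These columns contain a nonsingular $|H|\times|H|$ submatrix. A nonzero term of its determinant gives an injective map $\sigma:H\to[1,n]$ such that each $i$ is a parity argument of $f_{\sigma(i)}$. Such a map can be found by bipartite matching.

Define a digraph $D$ on $H$, with loops allowed. It has an arc $i\to l$ if $l=\sigma(i)$, or if $l\neq i$ is an argument of $f_{\sigma(i)}$. Let $R(H)$ be the set of vertices that lie on cycles of $D$. Every cycle of $D$ is a recovery cycle, so $R(H)\subseteq Z$.

**Proposition 4.** *If all unmeasured SVs lie in $H\setminus R(H)$, then $Q_1$ and $Q_2$ hold for the parity skeleton.*

*Proof.* Suppose that $V$ is an obstruction. The subgraph of $D$ induced by $\operatorname{supp}V$ is acyclic, so it has a sink $i$. Let $j:=\sigma(i)$. Then $j\notin\operatorname{supp}V$, and $i$ is the only argument of $f_j$ in $\operatorname{supp}V$. Hence $j\in J(V)$ and $a_jv=v_i$ on $V$. This contradicts (4). $\square$

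*Proof of Thm. 3.* Since $I\supseteq Z$, every unmeasured SV lies in a clean cluster. Columns from different clusters have disjoint supports, so Prop. 3 gives (a)⇒(b). Prop. 4 with $H=[1,n]\setminus I$ gives (b)⇒(c), because $R(H)\subseteq Z\cap H=\emptyset$. Thm. 1 gives (c)⇒(a). $\square$

### D. Output Selection and Two-Sided Bounds for Minimal Observability

**Problem 1.** Given the update functions, find a set $I$ of minimum size for which (1) is observable.

Denote this minimum by $m^*$. The algorithm below first measures the SVs outside a column basis of $A$. It then completes this set in two ways and keeps the better one.

The second completion uses the *coarse skeleton*, which is obtained from the parity skeleton by replacing each nonzero $B_j$ with the identity matrix. Let $A[S]$ denote the columns of $A$ in $S$.

> **Algorithm 2:** Output selection with a lower bound
>
> **Input:** The update functions of a BCN.
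>
> **Output:** A set $\hat I$ and an integer $b$.
>
> 1. Choose a column basis $H$ of $A$ greedily from left to right. Set $I_0\gets[1,n]\setminus H$.
> 2. Set $R_1\gets R(H)$.
> 3. Set $R_2\gets H$. For each $i\in H$ in turn, delete $i$ from $R_2$ if Algorithm 1 accepts $I_0\cup(R_2\setminus\{i\})$ with the coarse skeleton.
> 4. Let $\hat I$ be the smaller of $I_0\cup R_1$ and $I_0\cup R_2$.
> 5. Let $b$ be the sum of $|S|-\operatorname{rank}A[S]$ over the clean clusters.

**Theorem 4.** *Algorithm 2 runs in polynomial time. With the outputs $\hat I$, the BCN satisfies the condition of Thm. 1, and*
$$
b\le m^*\le|\hat I|\le b+|Z|.
$$

*Proof.* The steps require only Gaussian elimination, bipartite matching and graph search. The set $I_0\cup R_1$ satisfies the condition by Prop. 4, and $I_0\cup R_2$ satisfies it by construction. Prop. 3 gives $b\le m^*$.

For each cluster, $H\cap S$ is a column basis of $A[S]$. So exactly $b$ elements of $I_0$ lie in clean clusters. All other elements of $I_0\cup R_1$ lie in $Z$. $\square$

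**Corollary 2.** *If the dependency graph is an orientation of a forest, then Algorithm 2 solves Problem 1 exactly, for arbitrary update functions.*

*Proof.* A cycle of $\Gamma$, or a recovery cycle, gives a closed walk with distinct arcs in the dependency graph, when directions are ignored. A forest has no such walk, so $Z=\emptyset$. $\square$

### E. Random Networks

Fix $K$ and a probability distribution $\mu$ on Boolean functions of $K$ variables. Let $N:=n+p\geq K$, where $p$ may depend on $n$. In a *random BCN*, the gates are independent. Each gate draws a function from $\mu$ and applies it to a uniformly random ordered $K$-tuple of distinct variables.

For a function drawn from $\mu$, let $d$ be its number of arguments and $s$ its number of parity arguments. Put
$$
\rho:=\mathbb E[sd].
$$

**Theorem 5.** *Consider a random BCN. The constants below depend only on $\mu$.*

*(a) If $\rho<1$, then $\mathbb E|Z|=O(1)$, and hence $\mathbb E[\,|\hat I|-b\,]=O(1)$.*

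*(b) Suppose that every function in the support of $\mu$ either has no parity argument, or is affine with at most two arguments. Then $\mathbb E[\,|\hat I|-b\,]=O(n/\log n)$. This covers every $\mu$ when $K=2$.*

We first bound the number of clusters that are not clean. A *lasso* from an SV $i$ is a path $v_0=i,v_1,\dots,v_t$ in $\Gamma$, together with one more edge from $v_t$ to an earlier vertex of the path.

**Claim 1.** *Let $i$ lie in a cluster that is not clean and has SV set $S$. Then there is a lasso from $i$ with at most four non-parity edges and at most $|S|+1$ gates.*

*Proof.* Extend a spanning tree of the cluster to a spanning tree of its closure, by attaching each further gate to $S$ and each further variable to a gate. The tree path from $i$ to a gate has at most one non-parity edge and no variable outside $S$. The tree path to a variable has at most two non-parity edges and at most one variable outside $S$.

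The closure has an edge outside the tree. This edge and the tree paths to its ends form a lasso with at most four non-parity edges and at most $|S|+1$ variables. A lasso has no more gates than variables. $\square$

A lasso with $\ell$ gates has $t\in\{2\ell-1,2\ell\}$, so it has at most $4\ell$ possible shapes. It has $t+1$ vertices and $t+1$ edges, and its vertices can be chosen in at most $N^{t+1}$ ways. A gate is adjacent to $c$ prescribed variables with probability at most $(K/N)^c$. The gates are independent, so the powers of $N$ cancel and
$$
\mathbb E[\text{number of lassos with }\ell\text{ gates}]\le4\ell K^{2\ell+1}.\tag{5}
$$

*Proof of Thm. 5(a).* Fix $\rho_1\in(\rho,1)$. Since $|Z|\le N$, we may assume that $N$ is large enough that $\rho N/(N-1)\le\rho_1$.

Consider a lasso with at most four non-parity edges. All but at most five of its gates have exactly two edges in the lasso, both of them parity edges. The remaining gates have at most three edges each. Two prescribed SVs are parity arguments of a given gate with probability
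$$
\frac{\mathbb E[s(s-1)]}{N(N-1)}\le\frac{\rho_1}{N^2}.
$$
Repeat the count leading to (5), choosing the positions of the remaining gates in at most $(\ell+1)^5$ ways. By Claim 1, the expected number of SVs in clusters that are not clean is at most
$$
\sum_{\ell\ge1}4\ell(\ell+1)^5K^{15}\rho_1^{\ell-5}<\infty.
$$

Next we count recovery cycles of length $\ell$ with a marked first SV. There are two kinds of steps.

- If $i_{t+1}=j_t$, there are at most $N$ choices for $j_t$. The requirement on $f_{j_t}$ holds with probability $\mathbb E[s]/N$.
- Otherwise, there are at most $N^2$ choices for $(j_t,i_{t+1})$. The requirement holds with probability $\mathbb E[s(d-1)]/(N(N-1))$.

The gates of a recovery cycle are distinct, so these events are independent. The expected count is therefore at most
$$
\Big(\mathbb E[s]+\tfrac{N}{N-1}\mathbb E[s(d-1)]\Big)^\ell\le\rho_1^\ell.
$$
Summing over $\ell$ gives $\mathbb E|Z|=O(1)$, and Thm. 4 completes the proof. $\square$

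Under the assumptions of part (b), $\rho$ may exceed one, and a different argument is needed.

*Proof of Thm. 5(b).* We have $|\hat I|-b\le(|I_0|-b)+|R_2|$. We bound the two terms separately.

*Step 1: the first term.* Every row of $A$ has at most two nonzero entries. So, for each cluster, a vector in the kernel of $A[S]$ is constant on $S$, and $|S|-\operatorname{rank}A[S]\le1$. Thus $|I_0|-b$ is at most the number of clusters that are not clean. At most $n/L$ clusters have more than $L$ SVs, so Claim 1 and (5) give
$$
\mathbb E[\,|I_0|-b\,]\le\frac nL+\sum_{\ell\le L+1}4\ell K^{2\ell+1}.
$$
Taking $L=\lfloor c\log n\rfloor$, with $c=c(K)>0$ small, makes this $O(n/\log n)$.

*Step 2: reduction to eigenspaces.* In the coarse skeleton, $J(V)$ equals $J:=\{j:B_j=0\}$ for every $V\neq\{0\}$. Write $A_J$ and $E_J$ for the corresponding matrices. By the assumption on $\mu$, the rows of $A$ outside $J$ vanish. Hence $A_J$ is injective on $W_{I_0}$, and $Q_1$ holds for every $I\supseteq I_0$.

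Let $V^*$ be the sum of all subspaces $V\subseteq W_{I_0}$ with $A_JV=E_JV$. Then $A_JV^*=E_JV^*$, so the equation $A_JTv=E_Jv$ defines an automorphism $T$ of $V^*$. A subspace $V\subseteq V^*$ satisfies $A_JV=E_JV$ exactly when it is $T$-invariant.

Consequently, $Q_2$ fails for $I_0\cup R$ exactly when some nonzero $v\in V^*$ has $T^kv$ vanishing on $R$ for all $k\ge0$. These are linear equations, so the existence of a nonzero solution is unchanged over the algebraic closure $\overline{\mathbb F}$. The solution space is $T$-invariant. Thus $Q_2$ fails exactly when some eigenvector of $T$ over $\overline{\mathbb F}$ vanishes on $R$.

Acceptance by Algorithm 1 is preserved when the output set grows, so $R_2$ is inclusion-minimal. For each $i\in R_2$ there is therefore an eigenvector that vanishes on $R_2\setminus\{i\}$ and not at $i$. Applying the Frobenius map to its entries preserves this pattern. So we may assume that its eigenvalue lies in a fixed set $\Lambda$ of representatives of the conjugacy classes over $\mathbb F$ of the nonzero elements of $\overline{\mathbb F}$.

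These $|R_2|$ eigenvectors are linearly independent. Let $\gamma_\lambda$ be the dimension of the $\lambda$-eigenspace of $T$. Conjugate eigenvalues have eigenspaces of equal dimension, so
$$
|R_2|\le\sum_{\lambda\in\Lambda}\gamma_\lambda,\qquad\sum_{\lambda\in\Lambda}\gamma_\lambda\deg\lambda\le n.\tag{6}
$$

*Step 3: averaging over a permutation.* Fix $\lambda\in\Lambda$ and let $q:=2^{\deg\lambda}$. Generate the BCN by drawing $n$ gates and then assigning gate $t$ to node $\pi(t)$, where $\pi$ is an independent uniform permutation. This does not change its distribution.

Condition on the gates. Let $\tilde a_t$ be the row of gate $t$, and let $\tilde J$ be the set of gates whose matrix $B$ is zero. Permuting the rows of $A$ does not affect the dependencies among its columns, so $I_0$ is now fixed.

The eigenspace over $\mathbb F_q$ has $q^{\gamma_\lambda}$ elements. Each of them is a vector $v\in\mathbb F_q^n$ that vanishes on $I_0$ and satisfies
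$$
v_{\pi(t)}=\lambda\tilde a_tv\qquad\text{for all }t\in\tilde J.
$$
We count these vectors according to $w:=(v_{\pi(1)},\dots,v_{\pi(n)})$.

Fix $w\in\mathbb F_q^n$. The columns in $H$ remain independent over $\mathbb F_q$, so at most one $v$ vanishing on $I_0$ has $\lambda\tilde a_tv=w_t$ for all $t\in\tilde J$. This $v$ does not depend on $\pi$. The probability that $\pi$ rearranges $v$ into $w$ is either zero or the reciprocal of the number of rearrangements of $w$.

Summing over $w$, each multiset of entries thus contributes at most one to the expected count. There are at most $(n+1)^q$ multisets, so $\mathbb E[q^{\gamma_\lambda}]\le(n+1)^q$. By Jensen's inequality,
$$
\mathbb E\gamma_\lambda\le q\log_2(n+1).
$$

There are at most $2^e$ elements of degree $e$. Use the last bound for $e\le\frac14\log_2n$, and the second inequality in (6) for larger degrees. This gives
$$
\mathbb E|R_2|\le2\sqrt n\log_2(n+1)+\frac{4n}{\log_2n}.
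$$
Finally, a function of two variables with a parity argument is affine, which proves the assertion about $K=2$. $\square$

In a *Kauffman network* with bias $\beta$, the $2^K$ entries of each truth table are independent and equal $1$ with probability $\beta$.

**Corollary 3.** *For Kauffman networks with any fixed $K\geq1$ and $\beta$, we have $\mathbb E|Z|=O(1)$ and $\mathbb E[\,|\hat I|-m^*]=O(1)$. If $K\ge2$, $0<\beta<1$ and $p=0$, then the size of the smallest output set satisfying $P_1$ exceeds $m^*$ by $\Omega(n)$ in expectation.*

*Proof.* A given one of the $K$ variables is a parity argument with probability
$$
(2\beta(1-\beta))^{2^{K-1}}\le2^{-2^{K-1}}.
$$
Hence $\rho\le K^22^{-2^{K-1}}$, which is at most $9/16$ for $K\ne2$. For $K=2$, a literal has probability at most $1/4$, and an XOR or its negation has probability at most $1/8$. So $\rho\le\frac14+\frac48=\frac34$. Thm. 5(a) applies in all cases.

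Let $\nu$ be the number of SVs that are the argument of some literal gate. Property $P_1$ requires at least $n-\nu$ sensors. Let $\nu'$ be the number of non-literal gates having a parity argument that is a parity argument of no other gate. Each of these gates contributes a row of $A$ with a private nonzero column, so $\operatorname{rank}A\ge\nu+\nu'$. It follows that
$$
m^*\le|I_0|+|Z|\le n-\nu-\nu'+|Z|.
$$
The XOR of all $K$ variables has some probability $c>0$, so $\mathbb E\nu'\ge cn(1-K/n)^{n-1}=\Omega(n)$. $\square$

For $K=2$ we can also identify the optimum.

**Corollary 4.** *Let $K=2$ and $p=0$. Let $\alpha_1$ be the probability under $\mu$ of a literal, and $\alpha_2$ that of an XOR or its negation. Then $m^*/n$ and $|\hat I|/n$ converge in probability to*
$$
\theta:=\sum_{t\ge1}\frac{t^{t-2}}{t!}(2\alpha_2)^{t-1}e^{-(\alpha_1+2\alpha_2)t}.
$$

*Proof.* By the proof of Thm. 5(b), it suffices to consider $|I_0|=n-\operatorname{rank}A$. This is the number of clusters that contain no literal gate.

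We use the tree count of Erdős and Rényi [20]. For fixed $t$, the expected number of such clusters that are trees with $t$ SVs is asymptotic to
$$
\binom nt t^{t-2}\left(\frac{n\alpha_2}{\binom n2}\right)^{t-1}\left(1-\frac{(\alpha_1+2\alpha_2)t}{n}\right)^{n}.
$$
Divided by $n$, this tends to the $t$-th term of $\theta$. For fixed $L$, the expected number of non-tree clusters with at most $L$ SVs is bounded, by Claim 1 and (5). At most $n/L$ clusters are larger. Letting $n\to\infty$ and then $L\to\infty$ gives $\mathbb E|I_0|/n\to\theta$.

Changing one gate changes $\operatorname{rank}A$ by at most one. The bounded differences inequality [21] therefore bounds the probability that $|I_0|$ deviates from its mean by $\epsilon n$ or more by $2e^{-2\epsilon^2n}$. $\square$

In the unbiased Kauffman network, $\alpha_1=1/4$ and $\alpha_2=1/8$, so $\theta\approx0.661$. Property $P_1$ requires a fraction $e^{-\alpha_1}\approx0.779$ of the nodes.

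Biological models often use functions that are monotone in each argument, or canalizing. Such a function has a parity argument only if it is a literal. For distributions on these functions, $\rho$ is therefore the probability of a literal, and Thm. 5(a) applies unless every gate is a literal. The parity edges are then just the arcs already used in [6]. In this case the new information is the lower bound: on randomly wired networks, no method can save more than a bounded expected number of sensors over Algorithm 2.
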